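# A Zero–One Law for Strategy-Proofness in Regularized Self-Play Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-regularization makes the von Neumann winner approximately strategy-proof: one of $n$ raters gains only $O(1/n)$ by lying. The work that proved this asked which other social choice rules benefit in the same way. We answer the question for all self-play rules that reward a response by a continuous, nondecreasing function $g$ of its rank among the policy's own responses. If $g$ is convex, regularization of strength $\tau>0$ limits the gain of $k$ raters to $k/(\tau n)$. If $g$ is not convex, then for all sufficiently small $\tau$, sufficiently spread-out reference policies and large $n$, there is a profile at which a single rater gains almost the maximum possible amount. Her lie replaces nearly all of the policy by responses that she strictly prefers. This impossibility applies to every method that returns one sufficiently accurate equilibrium per profile, whatever regularizer or tie-breaking it uses. Under the same conditions, it applies to the fixed points of on-policy RLHF with Plackett–Luce rankings of three or more responses. Finally, strongly convex scoring gives a rule that is arbitrarily close to the von Neumann winner in win rate and exactly Pareto efficient under stochastic dominance. With $m$ alternatives, one rater gains $O(m/\sqrt n)$ under this rule, without any reference policy.

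## 1 Introduction

A method for aligning a language model with many raters is a voting rule. It takes the raters' rankings of responses and returns a distribution over responses. The raters have views about how the model should behave, so it matters whether they can get their way by misreporting.

Exact strategy-proofness is very restrictive (Gibbard, 1973; 1977; Satterthwaite, 1975). However, *Provable Guarantees from Practical Regularization for Alignment with Human Preferences* (Anonymous, n.d.) found that an approximate version follows from standard practice. A single rater can move the unregularized von Neumann winner by a constant, but after adding the usual KL penalty she can move it by only $O(1/n)$. That paper asks whether other rules interact equally well with regularization, and whether some of them improve on the von Neumann winner. It also points out that anchoring to a reference policy costs Pareto efficiency.

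One might expect the benefit to be universal. Each rater supplies a $1/n$ share of the objective, and regularization smooths the dependence of a maximizer on its objective. In self-play, however, the objective depends on the policy being trained, and this feedback can amplify a small change. We therefore ask:

*Which self-play objectives can be made approximately strategy-proof, by KL-regularization or by any other means?*

### 1.1 Our Approach

**Self-play with ranked feedback.** Sample several responses from the current policy, let a rater rank them, and reward each response according to its position. Every such scheme is described by a function $g$ that converts the quantile of a response into its expected reward. The von Neumann winner corresponds to $g(y)=y$. Rewarding only the best of $r$ responses corresponds to $g(y)=y^{r-1}$. We treat all continuous, nondecreasing, nonconstant $g$.

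**Lower bounds against every implementation.** Showing that an objective has several equilibria does not show that it is manipulable, since a designer might select among them carefully. Discontinuity is not enough either, as majority rule on two alternatives is discontinuous and strategy-proof. We construct a sequence of lies along which every accurate rule must jump in the direction that the liar wants.

### 1.2 Our Results

A rater's *gain* is the probability that she prefers a sample from the manipulated policy to a sample from the truthful policy, minus the probability of the reverse. It is at most $1$.

**Theorem 1.1 (Zero–one law).** *Let $g:[0,1]\to[0,1]$ be continuous and nondecreasing, with $g(0)=0$ and $g(1)=1$. Let $\mu$ be a full-support reference policy on a finite set.*

1. *If $g$ is convex, then for every $\tau>0$ the KL-regularized equilibrium is unique, and each of $k$ colluding raters gains at most $k/(\tau n)$.*
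2. *If $g$ is not convex, then for every $\epsilon>0$ there are $\delta,\tau_0>0$ and $n_0$, depending only on $g$ and $\epsilon$, with the following property. If $\max_a\mu(a)\le\delta$, $0\le\tau\le\tau_0$ and $n\ge n_0$, then every selection of equilibria lets a single rater gain at least $1-\epsilon$ at some profile.*

The second part is our main contribution. We prove it for every rule that returns a sufficiently accurate equilibrium, however it is computed (Theorem 6.1).

For example, suppose raters rank three responses, which receive rewards $1$, $s$ and $0$. The first part applies when $s\le 1/2$ and the second when $s>1/2$. The von Neumann winner is the boundary case $s=1/2$.

Two further results follow. First, on-policy RLHF with the Plackett–Luce loss on three or more responses satisfies the second part (Theorem 7.1). Second, for $s<1/2$ the unregularized rule is already approximately strategy-proof when $n\gg m^2$, and it is exactly efficient under stochastic dominance (Theorem 5.5). Under that rule, one lie noticeably affects only a bounded number of raters, regardless of $n$ and $m$.

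## 2 Related Work

The von Neumann winner is the maximal lottery of Fishburn (1984), axiomatized by Brandl et al. (2016) and Brandl & Brandt (2020). Munos et al. (2024) introduced its regularized form for alignment. Anonymous (n.d.) proved the case $g(y)=y$ of the first part of Theorem 1.1, up to the constant. Holliday et al. (2026) study monotonicity and other axioms for this rule and for DPO. Chen et al. (2026) study the stability of on-policy training dynamics.

The unregularized rules considered here are the *$g$-stable lotteries* of Cai et al. (2026). They grew out of stable lotteries (Cheng et al., 2020; Charikar et al., 2025b) and the activation functions of Charikar et al. (2025a), who used convexity of $g$ to apply the minimax theorem. Cai & Zheng (2026) proposed the case $g(y)=y^{r-1}$ for alignment. These works concern representation, distortion and learning. Our positive direction is an elementary use of the same convexity. We combine it with the standard perturbation argument for monotone games (Rosen, 1965; Hofbauer & Sandholm, 2009), which Anonymous (n.d.) also uses.

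Brandt et al. (2023) prove impossibility theorems for exact strategy-proofness under the comparison of lotteries used here. Kleine Buening et al. (2025) prove one for RLHF with linear rewards. With constant slack and many voters, the familiar results are positive: noise makes any deterministic voting rule on a fixed set of alternatives approximately strategy-proof (Birrell & Pass, 2011; see also McSherry & Talwar, 2007). That approach mixes the outcomes of nearby profiles. It does not transfer to our setting, because a mixture of equilibria need not be an approximate equilibrium. Our lower bound holds for lottery-valued rules at every slack below $1$ and for all large electorates.

## 3 The model of self-play alignment

Let $\mathcal A$ be a finite set of $m$ alternatives. A *policy* is a distribution on $\mathcal A$, and the reference policy $\mu$ has full support. A *profile* $\mathcal H$ lists the strict rankings $\succ_h$ of $n$ raters. For independent $a\sim\pi$ and $b\sim\pi'$, put

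$$\mathcal P_h(\pi,\pi')=\Pr[a\succ_h b]-\Pr[b\succ_h a],$$

and let $\mathcal P_{\mathcal H}$ be the average of $\mathcal P_h$ over the raters.

A *scoring function* is a continuous nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. The score of $a$ against $\pi$ is

$$u_h(a,\pi)=\int_0^1 g\big(\pi\{b:a\succ_h b\}+y\,\pi(a)\big)\,dy,\qquad U_{\mathcal H}(a,\pi)=\frac1n\sum_{h\in\mathcal H}u_h(a,\pi).$$

We write $u_h(\pi)$ and $U_{\mathcal H}(\pi)$ for the vectors of scores. When $a\sim\pi$ and $y$ is uniform, the argument of $g$ is uniform on $[0,1]$. Therefore

$$\langle\pi,u_h(\pi)\rangle=\bar g:=\int_0^1g(y)\,dy. \tag{1}$$

To see how finite rankings fit in, compare $a$ with $r-1$ samples from $\pi$, breaking ties between copies uniformly. Award $s_\ell$ if $a$ beats exactly $\ell$ of them, where $0=s_0\le\dots\le s_{r-1}=1$. The expected reward is $u_h(a,\pi)$ for

$$g(y)=\sum_{\ell=0}^{r-1}s_\ell\binom{r-1}{\ell}y^\ell(1-y)^{r-1-\ell}. \tag{2}$$

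**Definition 3.1 (Equilibrium).** For $\tau\ge0$, a policy $\pi$ is a *$\tau$-equilibrium* if it maximizes $\nu\mapsto\langle\nu,U_{\mathcal H}(\pi)\rangle-\tau D_{\mathrm{KL}}(\nu\|\mu)$.

Equilibria exist by Kakutani's theorem. For $\tau>0$ the condition is $\pi\propto\mu\exp(U_{\mathcal H}(\pi)/\tau)$. For $\tau=0$ it is $\max_aU_{\mathcal H}(a,\pi)\le\bar g$. When $g(y)=y$, we recover the regularized von Neumann winner of Anonymous (n.d.) with parameter $2\tau$.

Our lower bound uses a much weaker requirement, which considers only challengers that the reference policy covers well.

**Definition 3.2 (Accuracy).** For $0<\delta<1$, a policy $\pi$ is *$\delta$-accurate* for $\mathcal H$ if $\langle\nu-\pi,U_{\mathcal H}(\pi)\rangle\le\delta$ for every policy $\nu$ with $\nu\le\mu/\delta$ pointwise.

Every such $\nu$ has $D_{\mathrm{KL}}(\nu\|\mu)\le\log(1/\delta)$. Hence

$$\text{every $\tau$-equilibrium with }\tau\le\delta/\log(1/\delta)\text{ is $\delta$-accurate.} \tag{3}$$

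The same reasoning covers equilibria constrained to a KL-ball of radius at least $\log(1/\delta)$. It also covers a sufficiently small multiple of any nonnegative penalty that is bounded on these challengers.

## 4 Axioms for probabilistic social choice

A *rule* maps each profile to one policy. We do not assume that it is anonymous, neutral, continuous or efficiently computable.

**Definition 4.1 (Approximate strategy-proofness).** Suppose that at most $k$ raters change their reports and the output changes from $\pi$ to $\pi'$. The *gain* of such a rater $h$ is $\mathcal P_h(\pi',\pi)$, computed with her original ranking. A rule is *$(k,\epsilon)$-strategy-proof* if this gain never exceeds $\epsilon$.

**Definition 4.2 (Consistency and independence).** A rule is *population consistent* if, whenever it returns $\pi$ for two disjoint groups of raters, it returns $\pi$ for their union.

It satisfies *independence of irrelevant alternatives* if there are antisymmetric functions $\mathcal R_{\mathcal H}$ on pairs of policies with two properties. The output is the unique $\pi$ with $\mathcal R_{\mathcal H}(\pi,\cdot)\ge0$. For every $\mathcal B\subseteq\mathcal A$, the restriction of $\mathcal R_{\mathcal H}$ to policies on $\mathcal B$ depends only on the rankings of $\mathcal B$.

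These definitions follow Anonymous (n.d.), except that we bound the gain of each coalition member rather than the average gain. We also use two standard axioms that the regularized von Neumann winner does not satisfy for arbitrary reference policies.

**Definition 4.3 (Efficiency and clones).** A policy $\pi$ is *SD-efficient* if no $\nu\ne\pi$ weakly stochastically dominates it for every rater. In particular, $\pi$ gives probability zero to every Pareto-dominated alternative.

A rule is *clone invariant* if merging a set of alternatives that is consecutive in every ranking merges their probabilities and changes nothing else.

## 5 Convex scoring rules

Call $g$ *$\kappa$-convex*, for $\kappa\ge0$, if $g(y)-\kappa y^2/2$ is convex.

### 5.1 Stability

Fix a rater $h$ and list the alternatives from worst to best as $a_1,\dots,a_m$. Let $F:[0,m]\to[0,1]$ interpolate linearly between the values $F(i)=\pi\{a_1,\dots,a_i\}$. Define $G$ in the same way from $\pi'$. Put

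$$f=F-G,\qquad E_h=\int f^2\,d\Big(\frac{F+G}{2}\Big),\qquad \Delta=\pi-\pi'.$$

**Lemma 5.1.** *If $g$ is $\kappa$-convex, then $\langle\Delta,u_h(\pi)-u_h(\pi')\rangle\le-\frac\kappa2E_h$. Moreover,*

$$E_h\ge\frac{\mathcal P_h(\pi,\pi')^2}{4}\qquad\text{and}\qquad E_h\ge\frac{\|\Delta\|_1^3}{24m^2}.$$

Section A contains the proof, which is an integration by parts.

**Theorem 5.2 (Stability).** *Let $g$ be $\kappa$-convex and let $\tau\ge0$. Let $\pi$ and $\pi'$ be $\tau$-equilibria of profiles $\mathcal H$ and $\mathcal H'$ that differ in at most $k$ raters. Then*

$$\tau\|\Delta\|_1^2+\frac{\kappa}{2n}\sum_{h\in\mathcal H}E_h\le\frac kn\|\Delta\|_1. \tag{4}$$

*Proof.* Consider $\langle\Delta,U_{\mathcal H}(\pi)-U_{\mathcal H'}(\pi')\rangle$. If $\tau>0$, it equals $\tau D_{\mathrm{KL}}(\pi\|\pi')+\tau D_{\mathrm{KL}}(\pi'\|\pi)$, which is at least $\tau\|\Delta\|_1^2$ by Pinsker's inequality. If $\tau=0$, it is nonnegative by the two equilibrium conditions. It also equals

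$$\langle\Delta,U_{\mathcal H}(\pi)-U_{\mathcal H}(\pi')\rangle+\langle\Delta,U_{\mathcal H}(\pi')-U_{\mathcal H'}(\pi')\rangle .$$

Lemma 5.1 bounds the first term. The second is at most $\frac kn\|\Delta\|_1$, since scores lie in $[0,1]$. □

### 5.2 Regularized convex rules are approximately strategy-proof

**Corollary 5.3.** *If $g$ is convex and $\tau>0$, the $\tau$-equilibrium is unique, and the rule that returns it is $(k,\frac{k}{\tau n})$-strategy-proof.*

*Proof.* Inequality (4) gives $\|\Delta\|_1\le k/(\tau n)$, and the case $k=0$ gives uniqueness. Since $\mathcal P_h$ is bilinear and $\mathcal P_h(\pi,\pi)=0$, we have $|\mathcal P_h(\pi',\pi)|\le\|\Delta\|_1$. □

This is the first part of Theorem 1.1. The consistency axioms of the von Neumann winner also carry over.

**Proposition 5.4.** *If $g$ is $\kappa$-convex and $\tau+\kappa>0$, the $\tau$-equilibrium is unique. The resulting rule satisfies population consistency and independence of irrelevant alternatives.*

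The proof is in Section A.

### 5.3 Curvature can replace the reference policy

The curvature term in (4) remains when $\tau=0$. For $0<\beta\le1$, let

$$g_\beta(y)=(1-\beta)y+\beta y^2 .$$

By (2), this is the scheme in which three ranked responses receive $1$, $(1-\beta)/2$ and $0$.

**Theorem 5.5.** *The rule that returns the $0$-equilibrium $\pi$ of $g_\beta$ has the following properties.*

1. *It is SD-efficient, clone invariant, population consistent and independent of irrelevant alternatives.*
2. *It approximates the von Neumann winner: $\mathcal P_{\mathcal H}(\nu,\pi)\le\beta/6$ for every policy $\nu$.*
3. *It is $\big(k,\,5m\sqrt{k/(\beta n)}\big)$-strategy-proof.*
4. *If $k$ raters change their reports and the output becomes $\pi'$, then $\sum_{h\in\mathcal H}\mathcal P_h(\pi',\pi)^2\le 8k/\beta$.*

The proof is in Section A. The last bound involves neither $m$ nor $n$. It implies that one lie changes the outcome by more than $\epsilon$, in either direction, for at most $8/(\beta\epsilon^2)$ raters.

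## 6 Non-convex scoring rules

**Theorem 6.1 (Impossibility).** *Let $g$ be a scoring function that is not convex, and let $\epsilon>0$. There are $\delta>0$ and $n_0$, depending only on $g$ and $\epsilon$, such that the following holds whenever $\max_a\mu(a)\le\delta$ and $n\ge n_0$. For every $n$-rater rule whose output is always $\delta$-accurate, there is a profile at which a single rater can gain at least $1-\epsilon$.*

Together with (3), this gives the second part of Theorem 1.1.

The proof assigns each alternative a level in $[0,1]$ and uses three groups of raters. The first group keeps the policy spread over many alternatives, without constraining their levels. The second uses the non-convexity of $g$ to reward levels near the policy's own mean level. The third prefers high levels and can exaggerate that preference. As its members exaggerate one at a time, the mean must travel from near $0$ to near $1$, and we show that it cannot do so in small steps.

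### 6.1 Simulating games on levels

Let $\Lambda\subset[0,1]$ be a finite set of levels. A *type* $\theta$ assigns a continuous distribution function $\Phi_p$ on $\mathbb R$ to each $p\in\Lambda$. A rater of this type values an item of level $p$ by a draw from $\Phi_p$. For a distribution $x$ on $\Lambda$, define

$$Q_x=\sum_{q\in\Lambda}x_q\Phi_q,\qquad v^\theta(p,x)=\int g(Q_x)\,d\Phi_p .$$

For a finite mixture $\Theta$ of types, let $v^\Theta$ be the corresponding average. Call $x$ an *$\eta$-solution* of $\Theta$ if

$$\max_{p\in\Lambda}v^\Theta(p,x)\le\mathbb E_{q\sim x}\,v^\Theta(q,x)+\eta .$$

Given $0<\gamma\le 1/2$, set

$$N=\lceil\gamma^{-2}\rceil,\qquad \delta=\frac1{2N|\Lambda|}. \tag{5}$$

If $\max_a\mu(a)\le\delta$, we can partition $\mathcal A$ into *cells* indexed by $(j,p)\in\mathbb Z_N\times\Lambda$, each of $\mu$-mass at least $\delta$. To do so, fill all cells but one greedily to a mass in $[\delta,2\delta)$, and put the remainder in the last cell. The union of the cells with first index $j$ is *site* $j$. The *level marginal* of a policy is the distribution that it induces on the second index.

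All rankings below keep each cell consecutive and in a fixed internal order. We use two distributions over them.

- Under $\mathrm{Cyc}$, choose $i\in\mathbb Z_N$ uniformly and rank the sites $i,i+1,\dots,i+N-1$ from worst to best. Each site has a fixed internal order.
- Under $D(\Theta)$, draw a type from $\Theta$, give each cell $(j,p)$ an independent value from $\Phi_p$, and rank higher values above lower ones.

**Lemma 6.2 (Simulation).** *Let $g$ be any scoring function and let $\eta>0$. For all sufficiently small $\gamma$, the following holds for every $\Lambda$ and $\Theta$. Suppose that the empirical distribution of $\mathcal H$ is within total variation distance $\gamma^2$ of $(1-\gamma)\mathrm{Cyc}+\gamma D(\Theta)$. Then the level marginal of every $\delta$-accurate policy is an $\eta$-solution of $\Theta$.*

The proof is in Section A.

### 6.2 Non-convexity creates a coordination game

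Write $\bar x$ for the mean of $x$. The next lemma is the only place where non-convexity is used.

**Lemma 6.3 (Coordination).** *Suppose $g$ is not convex. For all $K,\eta>0$ and $b:\Lambda\to\mathbb R$, there are a mixture $\Theta_*$, a constant $c>0$ and a function $e$ such that, for all $p$ and $x$,*

$$\big|\,c^{-1}v^{\Theta_*}(p,x)-2Kp\bar x-b(p)-e(x)\,\big|\le\eta .$$

*Proof.* Mollify $g$ with a kernel that is the square of a smooth bump function. For a sufficiently narrow kernel, the result is still non-convex on a compact subinterval of $(0,1)$, so its second derivative is negative somewhere. This gives a smooth $\varphi$, compactly supported in $(0,1)$, with

$$c_1:=-\frac12\int_0^1 g\,(\varphi^2)''\,dy>0 .$$

For small $z$, let $I(z)=\int_0^1g(y+z\varphi(y))\,\varphi'(y)\,dy$. Substituting $\xi=y+z\varphi(y)$ gives

$$I(z)=\int_0^1g(\xi)\,\frac{\varphi'(y)}{1+z\varphi'(y)}\,d\xi ,$$

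where $y$ is a smooth function of $(\xi,z)$. Hence $I$ is smooth near zero, and $I'(0)=-\int g\,(\varphi\varphi''+\varphi'^2)=c_1$.

Also put $c_0=\int_0^1g(y)(2y-1)\,dy$. This is positive because $g$ is continuous, nondecreasing and nonconstant. For small $\lambda>0$, the following distribution functions on $[0,1]$ define three types:

$$\Phi^{\pm}_p(y)=y\pm\lambda p\,\varphi(y),\qquad \Phi^0_p(y)=y+\frac{\lambda^2c_1}{Kc_0}\,b(p)\,(y^2-y).$$

Up to terms that do not depend on $p$, their payoffs satisfy

$$v^+(p,x)+v^-(p,x)=\lambda p\big(I(\lambda\bar x)-I(-\lambda\bar x)\big)=2\lambda^2c_1\,p\bar x+o(\lambda^2),$$

$$v^0(p,x)=\frac{\lambda^2c_1}{Kc_0}\,b(p)\int_0^1g\big(y+O(\lambda^2)\big)(2y-1)\,dy=\frac{\lambda^2c_1}{K}\,b(p)+o(\lambda^2).$$

Both errors are uniform in $p$ and $x$. Take the equal mixture of the three types, set $c=\lambda^2c_1/(3K)$, and choose $\lambda$ sufficiently small. □

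The choice $b(p)=-Kp^2$ produces the payoff $-K(p-\bar x)^2$, up to a term independent of $p$. This is the coordination term of a Keynesian beauty contest (Morris & Shin, 2002), in which every point mass is an equilibrium. We now add forces that determine where the point mass can lie.

For $\sigma>0$, let $\theta_\sigma$ be the type for which $\Phi_p$ is uniform on $[\sigma p,\sigma p+1]$. Writing $Q^\sigma_x$ for its function $Q_x$, its payoff is

$$v^\sigma(p,x)=\int_{\sigma p}^{\sigma p+1}g\big(Q^\sigma_x(y)\big)\,dy .$$

This formula makes sense for all $p\in[0,1]$. The manipulators will have type $\theta_{10}$ and will pretend to have type $\theta_{13}$. When a fraction $t$ of them lie, the relevant functions are

$$R_t(p)=\tfrac12p^2-12p+(1-t)\,v^{10}(p,x)+t\,v^{13}(p,x),\qquad V_t(p)=R_t(p)-K(p-\bar x)^2 .$$

**Lemma 6.4 (Location of solutions).** *The following holds for all $K$ that are sufficiently large in terms of $g$. Let $t\in[0,1]$, and let $x$ be a finitely supported distribution on $[0,1]$ with*

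$$\max_{p\in[0,1]}V_t(p)\le\mathbb E_{q\sim x}V_t(q)+K^{-2}. \tag{6}$$

*Then $x$ has standard deviation at most $13/K$. Moreover, put $d=\bar x+3t-2$. If $d\le-0.1$ then $\bar x<0.1$, and if $d\ge0.1$ then $\bar x>0.9$.*

*Proof.* We have

$$\partial_pv^\sigma(p,x)=\sigma\big[g(Q^\sigma_x(\sigma p+1))-g(Q^\sigma_x(\sigma p))\big]\in[0,\sigma], \tag{7}$$

so $|R_t'|\le12$. Let $s$ be the standard deviation of $x$. Taking $p=\bar x$ in (6) gives $Ks^2\le12s+K^{-2}$, and therefore $s\le13/K$.

The remaining estimates are for $K\to\infty$, uniformly in $t$ and $x$. Both $Q^\sigma_x(\sigma p)$ and $1-Q^\sigma_x(\sigma p+1)$ are at most $\sigma\,\mathbb E_{q\sim x}|p-q|$. So for $|p-\bar x|\le K^{-1/2}$, the bracket in (7) is $1-o(1)$, and

$$R_t'(p)=\bar x-12+10(1-t)+13t+o(1)=d+o(1).$$

Elsewhere $|R_t'-d|\le14$. Since $\mathbb E(q-\bar x)=0$, it follows that

$$\mathbb E\,R_t(q)-R_t(\bar x)\le o(1)\,s+14\,\mathbb E\big[\,|q-\bar x|\,\mathbf 1\{|q-\bar x|>K^{-1/2}\}\big]\le o(1)\,s+14\sqrt K s^2 .$$

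This is $o(1/K)$, so the right side of (6) is at most $R_t(\bar x)+o(1/K)$.

Now suppose that $|d|\ge0.1$ and that $p=\bar x+\operatorname{sign}(d)/(20K)$ lies in $[0,1]$. Then

$$V_t(p)-R_t(\bar x)\ge\frac{0.1-o(1)}{20K}-\frac1{400K}=\frac{1-o(1)}{400K},$$

which contradicts (6). So this $p$ lies outside $[0,1]$, and both conclusions follow. □

### 6.3 Every accurate rule is manipulable

*Proof of Theorem 6.1.*

**Parameters.** Choose $K$ large enough for Lemma 6.4 and so that $400(13/K)^2\le\epsilon$. Put $\eta=1/(4K^2)$. Let $\Lambda$ be a grid in $[0,1]$ that contains both endpoints and has mesh at most $\eta/(2K+12)$. Apply Lemma 6.3 with $b(p)=-Kp^2+p^2/2-12p$, and define

$$\Theta_t=\frac1{1+c}\,\Theta_*+\frac c{1+c}\big((1-t)\theta_{10}+t\,\theta_{13}\big).$$

Up to a term independent of $p$, the function $\frac{1+c}{c}v^{\Theta_t}(p,x)$ is within $\eta$ of $V_t(p)$. Also, $V_t$ is $(2K+12)$-Lipschitz. Hence every $\frac{c\eta}{1+c}$-solution of $\Theta_t$ satisfies (6): the errors are $\eta$ from the solution, $2\eta$ from Lemma 6.3 and $\eta$ from the grid.

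Choose $\gamma$ by Lemma 6.2 for the tolerance $\frac{c\eta}{1+c}$, and define $\delta$ by (5).

**A chain of single lies.** Put $\rho=\gamma c/(1+c)$. For a distribution $D_*$ that does not depend on $t$,

$$D_t:=(1-\gamma)\mathrm{Cyc}+\gamma D(\Theta_t)=(1-\rho)D_*+\rho(1-t)D(\theta_{10})+\rho t\,D(\theta_{13}).$$

Fix three infinite sequences of rankings of the cells whose empirical frequencies converge to $D_*$, $D(\theta_{10})$ and $D(\theta_{13})$, with all terms in the respective supports. Let $M=\lfloor\rho n/2\rfloor$. For $i=0,\dots,2M$, define the profile $\mathcal H_i$ as follows.

- Each rater $h\le i$ reports term $h$ of the third sequence.
- Each rater $h$ with $i<h\le2M$ reports term $h$ of the second sequence.
- The other raters report the first $n-2M$ terms of the first sequence.

In every prefix of length at most $n$ of one of these sequences, the count of each ranking is within $o(n)$ of its target. So there is $n_0$ such that, for $n\ge n_0$, we have $M\ge1$ and every $\mathcal H_i$ is within $\gamma^2$ of $D_{i/(2M)}$. The sequences involve only cell indices, so $n_0$ does not depend on $\mathcal A$ or $\mu$.

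Let $\pi_i$ be the output of the rule on $\mathcal H_i$, and let $\bar x_i$ be its mean level. By Lemma 6.2, the level marginal of $\pi_i$ satisfies (6) with $t=i/(2M)$.

**A forced upward jump.** Lemma 6.4 gives the following facts.

- At the ends of the chain, $\bar x_0<0.1$ and $\bar x_{2M}>0.9$.
- If $i\le M$, then $\bar x_i\notin[0.1,0.4]$, since otherwise $d\le-0.1$.
- If $i\ge M$, then $\bar x_i\notin[0.6,0.9]$, since otherwise $d\ge0.1$.

If $\bar x_M\ge1/2$, some step in the first half of the chain jumps upward over $[0.1,0.4]$. Otherwise some step in the second half jumps upward over $[0.6,0.9]$. In either case, there are $i$ and $\alpha$ with $\bar x_{i-1}<\alpha$ and $\bar x_i>\alpha+0.3$.

**The gain.** Regard $\mathcal H_{i-1}$ as the true profile. Rater $i$ can produce $\mathcal H_i$ by lying. Call an alternative *low* if its level is at most $\alpha+0.1$, and *high* if its level is at least $\alpha+0.2$. Her true ranking lies in the support of $D(\theta_{10})$, so she prefers every high alternative to every low one.

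By Chebyshev's inequality, both $\pi_{i-1}(\text{low})$ and $\pi_i(\text{high})$ are at least $1-100(13/K)^2\ge1-\epsilon/4$. She therefore prefers a sample from $\pi_i$ to a sample from $\pi_{i-1}$ with probability at least $1-\epsilon/2$. Her gain is at least $1-\epsilon$. □

## 7 On-policy RLHF with ranked feedback

A standard way to learn from rankings of $r$ responses is to fit a Plackett–Luce model (Zhu et al., 2023; Rafailov et al., 2023). Consider its on-policy form. We sample responses from $\pi$, fit an unrestricted reward function to the expected log-likelihood of the raters' rankings, and replace $\pi$ by the KL-regularized optimal policy. We study the fixed points of this procedure.

The policy $\pi$ is optimal for the reward $\log w_a$, where $w_a=(\pi(a)/\mu(a))^\tau$. Let draw $1$ be $a$, take draws $2,\dots,r$ from $\pi$, and let a random rater rank them, with ties between copies broken uniformly. Let $Z_i$ be the total weight of draw $i$ and the draws ranked below it. The log-likelihood of the ranking is $\sum_i\log(w_{a_i}/Z_i)$. Its expected derivative in the reward of draw $1$ is

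$$\Psi(a,\pi)=1-\mathbb E\sum_{i\,\succeq\,1}\frac{w_a}{Z_i},$$

where the sum is over draw $1$ and the draws above it, and $0/0=1$.

Call $\pi$ a *fixed point* if $\Psi(a,\pi)=0$ for all $a$. The log-likelihood is concave in the rewards, so for full-support $\pi$ this says exactly that the procedure returns $\pi$. Zero probabilities correspond to rewards of $-\infty$.

**Theorem 7.1.** *Fixed points exist for every profile and every $\tau>0$. For every $r\ge3$ and $\epsilon>0$, there are $\delta,\tau_0>0$ and $n_0$ such that the following holds whenever $\max_a\mu(a)\le\delta$, $0<\tau\le\tau_0$ and $n\ge n_0$. Every rule that always returns a fixed point lets a single rater gain at least $1-\epsilon$ at some profile.*

The proof is in Section A. It shows that for small $\tau$, the fixed points are accurate for the scheme that pays $1+\frac12+\dots+\frac1\ell$ for beating $\ell$ responses. The corresponding $g$ is linear for $r=2$, where Theorem 6.1 does not apply, and strictly concave for $r\ge3$.

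## 8 Discussion

Among rank-based self-play objectives, convexity decides whether high accuracy is compatible with approximate strategy-proofness. When it is, KL-regularization achieves both. When it is not, no change of regularizer or equilibrium selection helps, and neither does recruiting more raters.

The lower bound has three limitations. It concerns worst-case profiles, and its constants are not explicit, so it does not locate the threshold for any deployed system. It concerns rules that return one policy per profile, and does not address expected gains over a hidden random choice of policy. Finally, some restriction on $\tau$ is necessary. If $g$ is twice continuously differentiable with $g''\ge-B$ and $B\ge0$, then (8) below and $|f|\le\|\Delta\|_1/2$ extend Corollary 5.3 to all $\tau>B/8$, with gain at most $k/((\tau-B/8)n)$.

Theorem 5.5 recovers exact efficiency under stochastic dominance. The stronger efficiency notion based on $\mathcal P_h$ holds only up to the margin $\beta/6$. The bound on a manipulator's own gain also depends on $m$, unlike the bound on her total effect on the raters. It would be useful to know whether this dependence is unavoidable for SD-efficient, population-consistent approximations of the von Neumann winner.

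## 9 Reproducibility Statement

The results are purely mathematical and use no computation. Sections 3 and 4 state the model, and Section A supplies every proof not given above.

## References

Anonymous. Provable guarantees from practical regularization for alignment with human preferences. Manuscript under double-blind review, n.d.

E. Birrell and R. Pass. Approximately strategy-proof voting. *IJCAI*, 2011.

F. Brandl and F. Brandt. Arrovian aggregation of convex preferences. *Econometrica*, 2020.

F. Brandl, F. Brandt, and H. G. Seedig. Consistent probabilistic social choice. *Econometrica*, 2016.

F. Brandt, P. Lederer, and W. Suksompong. Incentives in social decision schemes with pairwise comparison preferences. *Games and Economic Behavior*, 2023.

Y. Cai and W. Zheng. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777, 2026.

Z. Cai, F. Frank, J. Hastings, P. Ramakrishnan, K. Wang, and Q. Ye. Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259, 2026.

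M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates are often enough to win a voter majority. *STOC*, 2025a.

M. Charikar, P. Ramakrishnan, Z. Tan, and K. Wang. Metric distortion for tournament voting and beyond. arXiv:2505.13630, 2025b.

Y. Chen, Y. He, M. I. Jordan, and F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.

Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 2020.

P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.

A. Gibbard. Manipulation of voting schemes: A general result. *Econometrica*, 1973.

A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 1977.

J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *Journal of Economic Theory*, 2009.

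W. H. Holliday, A. Lesnikowski, and R.-R. Maura-Rivero. An axiomatic analysis of DPO and NLHF as reference-dependent probabilistic voting rules. arXiv:2611.39371, 2026.

T. Kleine Buening, J. Gan, D. Mandal, and M. Kwiatkowska. Strategyproof reinforcement learning from human feedback. *NeurIPS*, 2025.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

S. Morris and H. S. Shin. Social value of public information. *American Economic Review*, 2002.

R. Munos et al. Nash learning from human feedback. *ICML*, 2024.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 1965.

M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory*, 1975.

B. Zhu, M. I. Jordan, and J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*, 2023.

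## A Missing proofs

### A.1 Proofs for Section 5

*Proof of Lemma 5.1.* On $[i-1,i]$ the function $f$ has slope $\Delta(a_i)$, and $u_h(a_i,\pi)=\int_{i-1}^ig(F)$. Put $F_t=G+tf$. If $g$ is twice continuously differentiable, integration by parts with $f(0)=f(m)=0$ gives

$$\langle\Delta,u_h(\pi)-u_h(\pi')\rangle=\int\big(g(F)-g(G)\big)\,df=\int_0^1\!\!\int g'(F_t)\,f\,df\,dt=-\frac12\int_0^1\!\!\int g''(F_t)\,f^2\,dF_t\,dt. \tag{8}$$

Each $F_t$ is nondecreasing, and their average is $(F+G)/2$. So (8) is at most $-\frac\kappa2E_h$ when $g''\ge\kappa$. For general $g$, approximate $g(y)-\kappa y^2/2$ uniformly by its Bernstein polynomials, which are convex, and pass to the limit.

Next, $\mathcal P_h(\pi,\pi')=\int G\,dF-\int F\,dG$. Since $\int F\,dF=\int G\,dG=1/2$, this equals $-\int f\,d(F+G)$. Cauchy–Schwarz gives $\mathcal P_h(\pi,\pi')^2\le4E_h$.

Finally, on $[i-1,i]$ the mean of $f^2$ is at least $\Delta(a_i)^2/12$, and $(F+G)/2$ has slope at least $|\Delta(a_i)|/2$. Thus $E_h\ge\sum_a|\Delta(a)|^3/24\ge\|\Delta\|_1^3/(24m^2)$. □

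*Proof of Proposition 5.4.* Uniqueness follows from (4) with $k=0$ and Lemma 5.1. For a union of two groups, the objective in Definition 3.1 is a convex combination of the groups' objectives. This gives population consistency.

For independence, put $\pi_t=t\pi+(1-t)\pi'$ and define

$$\mathcal R_{\mathcal H}(\pi,\pi')=\int_0^1\langle\pi-\pi',U_{\mathcal H}(\pi_t)\rangle\,dt-\tau D_{\mathrm{KL}}(\pi\|\mu)+\tau D_{\mathrm{KL}}(\pi'\|\mu).$$

This function is antisymmetric. It depends only on the rankings of the union of the two supports.

Lemma 5.1, applied to $\pi$ and $\pi_t$, shows that the integrand is at least $\langle\pi-\pi',U_{\mathcal H}(\pi)\rangle$. So the equilibrium satisfies $\mathcal R_{\mathcal H}(\pi,\cdot)\ge0$. Conversely, suppose $\mathcal R_{\mathcal H}(\pi,\cdot)\ge0$, and take $\pi'=\pi+s(\nu-\pi)$. Continuity of $U_{\mathcal H}$ and convexity of the divergence give

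$$0\le s\big[\langle\pi-\nu,U_{\mathcal H}(\pi)\rangle+\tau D_{\mathrm{KL}}(\nu\|\mu)-\tau D_{\mathrm{KL}}(\pi\|\mu)\big]+o(s).$$

Dividing by $s$ and letting $s\downarrow0$ shows that $\pi$ is the equilibrium. □

*Proof of Theorem 5.5.* The function $g=g_\beta$ is $2\beta$-convex and strictly increasing. Proposition 5.4 gives uniqueness, population consistency and independence.

Suppose $\nu$ weakly stochastically dominates $\pi$ for rater $h$. Its interpolated distribution function $G$ then satisfies $G\le F$, and

$$\langle\nu-\pi,u_h(\pi)\rangle=\int g(F)\,d(G-F)=\int(F-G)\,d(g\circ F)\ge0 .$$

Equality forces $F=G$ on every interval $[i-1,i]$ with $\pi(a_i)>0$, which implies $\nu=\pi$. So a policy $\nu\ne\pi$ that dominated $\pi$ for all raters would violate the equilibrium condition. This proves SD-efficiency.

Merging a consecutive set leaves the scores of all other alternatives unchanged. The merged alternative receives the $\pi$-weighted average of its members' scores, or their common score if the set has mass zero. All scores remain at most $\bar g$, so the merged policy is the unique equilibrium of the merged profile.

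For part 2, the quantile of $a$, averaged over raters and tie-breaking, is $y=(1+\mathcal P_{\mathcal H}(a,\pi))/2$. Jensen's inequality and the tangent to $g$ at $1/2$ give

$$\frac12-\frac\beta6=\bar g\ge U_{\mathcal H}(a,\pi)\ge g(y)\ge y-\frac\beta4 .$$

Hence $\mathcal P_{\mathcal H}(a,\pi)\le\beta/6$ for every $a$.

Finally, (4) gives $\beta\sum_hE_h\le k\|\Delta\|_1$. By Lemma 5.1, this implies both $\|\Delta\|_1^2\le24m^2k/(\beta n)$ and $\sum_h\mathcal P_h(\pi',\pi)^2\le4k\|\Delta\|_1/\beta\le8k/\beta$. These prove parts 3 and 4. □

### A.2 Proof of the simulation lemma

We first show that the cyclic raters prevent any site from becoming heavy.

**Lemma A.1.** *For every scoring function $g$ and every $w>0$, there is $\alpha>0$ with the following property. Let $N\ge1/\alpha$, and let $W$ be a distribution on $\mathbb Z_N$ such that*

$$\frac1N\sum_{d=0}^{N-1}g(W_{j-1}+\dots+W_{j-d})\le\bar g+\alpha\qquad\text{for all }j .$$

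*Then $\max_jW_j\le w$.*

*Proof.* Suppose not, and take counterexamples with $\alpha\to0$ and $N\to\infty$. For each one, let $z_N:\mathbb R\to\mathbb R$ be the right-continuous step function with $z_N(0)=0$ that jumps by $W_{j\bmod N}$ at $(j+1)/N$, for $j\in\mathbb Z$. Then $z_N(t+1)=z_N(t)+1$, and

$$\int_0^1g\big(z_N(t)-z_N(t-s)\big)\,ds\le\bar g+\alpha+\frac1N\qquad\text{for all }t .$$

By Helly's selection theorem, a subsequence converges to a nondecreasing right-continuous function $z$ at all continuity points of $z$. The limit satisfies $z(t+1)=z(t)+1$. Bounded convergence gives

$$\int_0^1g\big(z(t)-z(t-s)\big)\,ds\le\bar g \tag{9}$$

at all continuity points $t$. Taking limits from the right extends (9) to all $t$.

The function $z(t)-t$ is periodic and upper semicontinuous, so its set $S$ of maximizers is nonempty and closed. For $t\in S$ we have $z(t)-z(t-s)\ge s$. By (9), $g(z(t)-z(t-s))=g(s)$ for almost every $s\in(0,1]$. Both sides are left-continuous in $s$, so equality holds for all $s\in(0,1]$.

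The numbers $\max\{s:g(s)=y\}$, for $0<y<1$, are distinct. So one of them, say $s_0$, is irrational. Since $g(s)>g(s_0)$ for all $s>s_0$, we obtain $z(t)-z(t-s_0)=s_0$. Thus $t-s_0\in S$.

The closed set $S$ is therefore invariant under integer shifts and under an irrational shift, which forces $S=\mathbb R$. Hence $z$ is continuous, and the monotone functions $z_N$ converge to it uniformly along the subsequence. Their jumps tend to zero, contradicting $\max_jW_j>w$. □

*Proof of Lemma 6.2.* Let $\pi$ be $\delta$-accurate, with site masses $W_j$ and level marginal $x$. Let $C$ and $Y$ be the expected score vectors against $\pi$ under $\mathrm{Cyc}$ and $D(\Theta)$. Below, $o(1)$ denotes a quantity that tends to zero with $\gamma$, at a rate depending only on $g$.

Let $\mu_{j,p}$ be $\mu$ conditioned on cell $(j,p)$. Every mixture $\nu$ of these policies satisfies $\nu\le\mu/\delta$. Accuracy, the hypothesis on $\mathcal H$ and (1) then give

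$$(1-\gamma)\langle\nu-\pi,C\rangle+\gamma\langle\nu-\pi,Y\rangle\le\delta+\gamma^2\le2\gamma^2. \tag{10}$$

**Sites are light.** Taking $\nu=\mu_{j,p}$ in (10) gives $\langle\mu_{j,p},C\rangle\le\bar g+4\gamma$. In the cyclic ranking whose worst site is $j-d$, every alternative of site $j$ scores at least $g(W_{j-1}+\dots+W_{j-d})$. Lemma A.1 therefore shows that $w:=\max_jW_j=o(1)$.

**Scores are determined by levels.** Fix a type and an alternative $a$ in cell $(j,p)$, and condition on the value $y$ of that cell. The $\pi$-mass of the other cells with lower values is a sum of independent terms. Its mean is within $w$ of $Q_x(y)$, and its variance is at most $w$. The cell itself has mass at most $w$.

So the quantile of $a$ differs from $Q_x(y)$ by at most $2w+\sqrt w$ in expected absolute value. By uniform continuity of $g$,

$$|Y(a)-v^\Theta(p,x)|=o(1). \tag{11}$$

**Levels can be changed freely.** Fix $p\in\Lambda$ and take $\nu=\sum_jW_j\,\mu_{j+1,p}$. For each $j$, all but one of the $N$ cyclic rankings place site $j+1$ above site $j$. In those rankings, each alternative of site $j+1$ scores at least as much as each alternative of site $j$. Hence $\langle\nu-\pi,C\rangle\ge-1/N\ge-\gamma^2$.

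Inequality (10) now gives $\langle\nu-\pi,Y\rangle\le3\gamma$. By (11),

$$v^\Theta(p,x)-\mathbb E_{q\sim x}\,v^\Theta(q,x)\le3\gamma+o(1),$$

which is at most $\eta$ for sufficiently small $\gamma$. □

### A.3 Proof of Theorem 7.1

**Existence.** The function $\Psi(a,\cdot)$ is continuous on the simplex. Indeed, each term of the expectation is the probability of a tuple of opponents times a bounded factor, and that factor is continuous wherever the probability is positive.

We also have $\langle\pi,\Psi(\cdot,\pi)\rangle=0$. This follows from exchangeability of the draws and the identity $\sum_j\sum_{i\succeq j}w_{a_j}/Z_i=r$.

Kakutani's theorem gives a policy $\pi$ supported on the maximizers of $\Psi(\cdot,\pi)$. For this policy $\Psi\le0$, with equality on the support. Off the support $w_a=0$, so $\Psi(a,\pi)\ge0$. Thus $\pi$ is a fixed point.

**The scoring function.** Let $T_\ell=\sum_{i=1}^\ell1/i$, with $T_0=0$. Define $g$ by (2) with $s_\ell=T_\ell/T_{r-1}$. Then

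$$\bar g=\frac{T_r-1}{T_{r-1}},\qquad T_{r-1}\,g'(y)=\frac{1-(1-y)^{r-1}}{y}=\sum_{i=0}^{r-2}(1-y)^i .$$

For $r\ge3$ the derivative is strictly decreasing, so $g$ is not convex. Take $\delta$ and $n_0$ from Theorem 6.1. It remains to show that every fixed point $\pi$ is $\delta$-accurate when $\tau$ is small in terms of $r$ and $\delta$.

**Accuracy.** Fix $0<\lambda<r^{-2}$, and consider an alternative $a$ with $\pi(a)\le\mu(a)/\lambda$. A draw $b\sim\pi$ satisfies $\pi(b)<\lambda\mu(b)$ with probability at most $\lambda$. So with probability at least $1-r\lambda$, every opponent has weight at least $\lambda^\tau\ge\lambda^{2\tau}w_a$.

On this event, if $Z_i$ is a sum of $j$ weights then $w_a/Z_i\le\lambda^{-2\tau}/j$. If draw $1$ beats $\ell$ opponents, the values of $j$ that occur in $\Psi$ are $\ell+1,\dots,r$. Off the event, the sum in $\Psi$ is at most $r$. The equation $\Psi(a,\pi)=0$ therefore implies

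$$1\le\lambda^{-2\tau}\,(T_r-\mathbb E\,T_\ell)+r^2\lambda .$$

Since $U_{\mathcal H}(a,\pi)=\mathbb E\,T_\ell/T_{r-1}$ and $T_{r-1}\ge1$, we obtain

$$U_{\mathcal H}(a,\pi)-\bar g\le1-\lambda^{2\tau}(1-r^2\lambda)\le2\tau\log(1/\lambda)+r^2\lambda .$$

The alternatives with $\pi(a)>\mu(a)/\lambda$ have total $\mu$-mass at most $\lambda$. Hence every $\nu\le\mu/\delta$ satisfies

$$\langle\nu-\pi,U_{\mathcal H}(\pi)\rangle\le2\tau\log(1/\lambda)+r^2\lambda+\lambda/\delta .$$

Choose $\lambda$ so that $r^2\lambda+\lambda/\delta\le\delta/2$, and set $\tau_0=\delta/(4\log(1/\lambda))$. For $0<\tau\le\tau_0$, every fixed point is then $\delta$-accurate, and Theorem 6.1 applies. □
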